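# Worst-Case Protection from Training Data Extraction Implies Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against training data extraction (TDE) seek formal guarantees without the cost of differential privacy (DP). We determine how much data a worst-case guarantee can save. Consider an algorithm trained on $n$ records, and a uniformly random secret that affects $g$ of them. Suppose that, on every dataset, an adversary who knows the other records and reads all of the model's probabilities improves on guessing by a factor of at most $e^k$. For i.i.d. data and any loss in $[0,1]$, we convert the algorithm into an $(\varepsilon,\delta)$-DP algorithm whose risk is larger by at most a chosen constant, using

$$O\!\left(\frac n\varepsilon+\frac ng\,e^{k/g}\,\frac{k+\log(2/\delta)}{\varepsilon}\right)$$

records, for $\delta\le\varepsilon\le1$. The bound is independent of the model class, the vocabulary and the record length. For $n>g$, $k\ge9g$ and sufficiently small $\delta$, a constructed prediction problem matches it up to a constant factor. The possible saving is therefore governed by the leakage per affected record, $k/g$. The conversion is not computationally efficient.

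## 1 Introduction

A language model can reveal its training records to anyone who queries it (Carlini et al., 2021). DP limits this risk, but it also hides whether a record was used at all. Preventing the recovery of a long secret appears to be a much weaker requirement, and one may hope to meet it with much less data.

Segal, Elovici and Shabtai (2026) pursue this hope through Near Access-Freeness (NAF). Their defense, SCP-$\Delta_r$, aggregates models fine-tuned on disjoint partitions. They leave open how to treat content that reaches several records, and whether attacks beyond the likelihood-ratio test matter. Behind both issues lies a question about the whole approach:

> How much cheaper than DP can provable protection from extraction be?

We answer this in terms of sample size, for guarantees that hold on every dataset against an adversary who knows the other records and has unlimited access to the model.

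**Extraction resistance as NAF of the released model.** We impose no structure on the defense or the attack. Resistance to extraction turns out to be equivalent to an NAF condition on the distribution of the released model. This condition is one-sided, and deterministic algorithms can satisfy it, so it does not make the algorithm itself private.

**Surviving mass.** We run the defense on random subsets of a larger pool. For each possible model, we then delete the records that reduce its probability the most. Although every model faces its own worst deletion, the reference distributions given by NAF retain a substantial total mass. Selecting from this surviving mass gives a private learner.

**Contributions.**

1. We convert every algorithm with the guarantee above into a DP learner, for every bounded loss (Theorem 4.2). When $k\le g$, and accuracy and $\varepsilon$ are constant, the sample size grows by a factor of $O(1+\log(1/\delta)/g)$. The guarantee may have an additive slack of $1/(8\binom ng)$.
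2. For single-record secrets, we give a second conversion that approximately preserves the entire distribution of the trained model (Theorem 4.4).
3. We show that, for $k\ge9g$, an NAF algorithm can need exponentially fewer records in $k/g$ than every DP algorithm. For small $\delta$, this matches our conversion up to a constant (Theorem 5.1).
4. We derive attacks from DP lower bounds. Every accurate learner of a class of infinite Littlestone dimension exposes secrets of any length with probability greater than $1/(8n)$ (Corollary 4.5).

Section 2 gives the background, Section 3 relates extraction to NAF, Section 4 presents the conversion, and Section 5 shows that it is tight. Proofs appear in Appendix A.

## 2 Background and Related Work

### 2.1 Preliminaries

Records belong to a countable set $\mathcal Z$ and models to a countable set $\mathcal H$. We identify a model $h$ with its table of next-token probabilities $h(y\mid x)$. A training algorithm $T$, including any defense that it applies, outputs $h$ on $S\in\mathcal Z^n$ with probability $T(h\mid S)$. For $J\subseteq[n]$, $S_{-J}$ denotes the records outside $J$. Throughout, $1\le g\le n$, $k\ge0$, and logarithms are natural.

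A loss is a function $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and the risk of $h$ is $\mathrm{err}_P(h)=\mathbb E_{z\sim P}\,\ell(h,z)$. This covers next-token error. After rescaling, it also covers per-token log-loss when probabilities are bounded below, as in Segal et al. (2026).

An algorithm is **$(\varepsilon,\delta)$-DP** if its output laws on any two datasets differing in one record satisfy $\Pr[E]\le e^\varepsilon\Pr'[E]+\delta$ for all events $E$. We assume $0<\delta\le\varepsilon\le1$. Iterating the definition gives group privacy: for datasets differing in at most $x$ records,

$$\Pr[E]\le e^{\varepsilon x}\big(\Pr\nolimits'[E]+\delta/\varepsilon\big).\tag{1}$$

### 2.2 Training Data Extraction

Balle, Cherubin and Hayes (2022) introduced the informed adversary that we use. They showed that DP limits reconstruction, and that resistance for suitable two-point priors implies DP for the same mechanism. Resistance for high-entropy secrets alone does not have that consequence. Liu, Evans and Xiong (2026) and Che, Xu and Yuan (2026) further study extraction risk and its relation to indistinguishability. Our question concerns what can be learned under each requirement, so we allow the mechanism to change.

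### 2.3 NAF and CP-$\Delta$

NAF (Vyas, Kakade and Barak, 2023) compares a model's output on a prompt with that of a safe model trained without the protected content. The CP-$\Delta$ algorithm normalizes the pointwise minimum of two constituent models. SCP-$\Delta_r$ applies this rule to smoothed relative probabilities. Cohen (2025) showed that per-prompt NAF can permit reconstruction over many queries. We therefore place the NAF condition on the released model as a whole.

### 2.4 Other Notions of Stability

DP is equivalent, up to polynomial overhead, to replicability and perfect generalization (Bun et al., 2023). For binary classification, it is qualitatively equivalent to several information bounds (Moran, Schefler and Shafer, 2023). The case $g=n$ of our conversion is essentially the probabilistic-representation argument of Beimel, Nissim and Stemmer (2013). There the reference distribution is independent of the data. For $g<n$, it can depend arbitrarily on $n-g$ private records, which is the main difficulty.

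Our algorithm uses three known devices:

- the exponential mechanism (McSherry and Talwar, 2007);
- a dummy outcome that absorbs unstable mass, as in sparse selection (Ghazi, Kumar and Manurangsi, 2020);
- minimization over deletions (Fang, Dong and Yi, 2022; Linder et al., 2025; Steinke and Steinke, 2025).

Related tools appear in two recent preprints on private PAC learning (arXiv:2612.50893; arXiv:2612.50950). To our knowledge, the surviving-mass lemma and the resulting tight relation between extraction resistance and DP are new.

## 3 Extraction Resistance and NAF

**Definition 3.1 (TDE game).** Fix a set $J$ of $g$ positions, the records $S_{-J}$, and a list $c_1,\dots,c_{2^L}\in\mathcal Z^J$, with repetitions allowed. A secret $s\in[2^L]$ is drawn uniformly, and $T$ is run on $(S_{-J},c_s)$. The adversary knows $T$, $S_{-J}$ and the list. It receives the model and guesses $s$. We call $T$ **$(L,g,\eta)$-resistant** if no adversary wins any such game with probability greater than $\eta$.

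The $g$ records may be copies of the secret, paraphrases of it, or consecutive pieces of one document. As in the game of Segal et al. (2026), the adversary sees probabilities and has no query limit.

**Definition 3.2 (NAF of the released model).** $T$ is **$(k,\eta)$-NAF for groups of size $g$** if, for every $J$ of size $g$, there are distributions $q_J(\cdot\mid S_{-J})$ on $\mathcal H$ such that

$$\sum_h\big(T(h\mid S)-e^kq_J(h\mid S_{-J})\big)_+\le\eta\qquad\text{for all }S.$$

**Proposition 3.3.**

(a) If $T$ is $(k,\eta)$-NAF for groups of size $g$, it is $(L,g,e^k2^{-L}+\eta)$-resistant for every $L$.

(b) If $T$ is $(L,g,\eta)$-resistant, it is $(k,\eta)$-NAF for groups of size $g$, with $e^k=\eta2^L$.

(c) If $T$ is $(L,g,e^k2^{-L})$-resistant for every $L$, it is $(k,0)$-NAF for groups of size $g$.

Part (c) is the operational meaning of maximal leakage (Issa, Wagner and Kamath, 2020). Part (b) needs protection at only one secret length. The proof is in Appendix A.1.

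By (1), an $(\varepsilon,\delta)$-DP algorithm is $(g\varepsilon,\,e^{g\varepsilon}\delta/\varepsilon)$-NAF for groups of size $g$. The converse fails.

**Example 3.4.** Let each of two records be a set of at most $K$ items. Output their smallest common item, or a default if there is none. This picks a point from the support of CP-$\Delta$ applied to the two uniform distributions. Given either record, only $K+1$ outputs are possible, so the rule is $(\log(K+1),0)$-NAF for $g=1$. It is deterministic and not DP.

Subsampling alone gives only a weak repair. Run the rule on a random pair from $m$ records. An item held by exactly two records can appear with probability $1/\binom m2$, and never appears once one of them is replaced. Hence $\delta\ge1/\binom m2$.

## 4 From NAF to DP

### 4.1 Surviving Mass

Let $T$ be $(k,\eta)$-NAF for groups of size $g$, and fix a pool of $m\ge2n$ records. Below, $I$ ranges over $n$-subsets of $[m]$ and $R$ over $(n-g)$-subsets. Expectations over them are uniform.

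Let $T(h\mid I)$ be the output law on the records of $I$ in random order, and put $\bar T(h)=\mathbb E_I\,T(h\mid I)$. Let $q(h\mid R)$ be the average of $q_J$ over a uniform $J$ and a uniform placement of the records of $R$ outside $J$. By convexity,

$$\sum_h\big(T(h\mid I)-e^kq(h\mid R)\big)_+\le\eta\qquad\text{whenever }R\subseteq I.\tag{2}$$

For $t\le m/2$, the **surviving mass** of $h$ is

$$\sigma_t(h)=\min_{V\subseteq[m],\ |V|=t}\ \mathbb E_R\big[q(h\mid R)\ \big|\ R\cap V=\emptyset\big].\tag{3}$$

The function $\sigma_0$ is a probability distribution. Averaging over $V$ shows that $\sigma_t\le\sigma_0$.

**Lemma 4.1 (Surviving mass).** For every pool and every $r\le m/2$,

$$\sum_h\big(\bar T(h)-e^k\sigma_r(h)\big)_+\le\binom ng\Big(\eta+e^k\Big(\frac{2r}m\Big)^g\Big).$$

The proof, in Appendix A.2, uses NAF twice. A model's worst deletion set rarely contains $g$ of its training records, since it would then serve as an extraction attack. When it contains fewer, a reference distribution can replace the deleted records at a cost of $e^k$.

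### 4.2 Surviving-Mass Selection

For an accuracy parameter $\alpha\in(0,1]$, set $\lambda=\varepsilon/5$, $\tau=\min(\lambda,\alpha)$, $\kappa=k+9$, and

$$v=\Big\lceil\frac{8\kappa}{\alpha\tau}\Big\rceil,\qquad r=\Big\lceil\frac{20\kappa/\alpha+\log(5/\delta)}\lambda\Big\rceil,\qquad m=\Big\lceil\max\Big\{\frac{200n}\varepsilon,\ \frac{44\,nr\,e^{k/g}}g\Big\}\Big\rceil.$$

**Algorithm 1: Surviving-Mass Selection (SMS)**

**Input:** a pool of $m$ records and validation records $z_1,\dots,z_v$, all private.

1. For each $h$, set $a(h)=\max_{0\le t\le r}e^{-\lambda(r-t)}\sigma_t(h)$.
2. Set $W(h)=a(h)\exp\big(-\tau\sum_{i=1}^v\ell(h,z_i)\big)$ and $W(\bot)=(5/\delta)e^{-\lambda r}$.
3. Draw an outcome with probability proportional to $W$.

**Return:** the drawn model, or a fixed base model if the outcome is $\bot$.

**Theorem 4.2 (Main theorem).** Let $T$ be $(k,\eta)$-NAF for groups of size $g$, with $\eta\le1/(8\binom ng)$. Then SMS is $(\varepsilon,\delta)$-DP and uses

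$$N=O\!\left(\frac n\varepsilon+\frac ng\,e^{k/g}\,\frac{(k+1)/\alpha+\log(1/\delta)}\varepsilon+\frac{k+1}{\alpha^2}\right)$$

records, with an absolute implied constant. For every $P$ and $\rho$, if $T$ attains $\mathrm{err}_P\le\rho$ with probability at least $1/2$ on $n$ i.i.d. records, then SMS attains $\mathrm{err}_P\le\rho+\alpha$ with probability at least $0.99$ on $N$ i.i.d. records.

The proof is in Appendices A.3 and A.4. Together with Proposition 3.3(c), it gives the statement in the abstract.

### 4.3 Consequences for TDE Protection

**Corollary 4.3.** If $T$ is $(L,g,1/(8\binom ng))$-resistant, the conclusions of Theorem 4.2 hold with

$$N=O\!\left(\frac n\varepsilon+2^{L/g}\,\frac{L/\alpha+\log(1/\delta)}\varepsilon+\frac L{\alpha^2}\right).$$

Indeed, Proposition 3.3(b) gives $e^k\le2^L(g/n)^g$.

With overhead $e^k$, no loss function is needed.

**Theorem 4.4 (Preserving the model distribution).** Let $T$ be $(k,\eta)$-NAF for groups of size $1$, and let $\gamma\in(0,1]$. There is an $(\varepsilon,\delta)$-DP algorithm using $O\big(ne^k\log(2/(\gamma\delta))/(\gamma\varepsilon)\big)$ records with the following property. For every $P$, its output law on i.i.d. records is within total variation distance $n\eta+\gamma$ of the output law of $T$ on $n$ i.i.d. records.

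Read in the other direction, the conversion turns DP lower bounds into attacks.

**Corollary 4.5.** Let $\mathcal C$ be a class of binary classifiers on a countable domain with infinite Littlestone dimension, such as thresholds on the rationals. Suppose that $T$, given $n$ records from any distribution realizable by $\mathcal C$, attains error at most $1/100$ with probability at least $1/2$. Then for every $L$, some TDE game with $g=1$ and an $L$-bit secret can be won with probability greater than $1/(8n)$.

The order $1/n$ is optimal for classes of finite VC dimension, because training on a random subset of constant size is $(0,O(1/n))$-NAF. Theorem 4.4 and Corollary 4.5 are proved in Appendices A.5 and A.6.

## 5 Tightness

We extend Example 3.4 to a prediction problem. There are $d$ features, and an unknown set $U$ of $u$ of them is informative. A record has three parts:

- a uniform **answer** $y\in\{\pm1\}$;
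- a **prompt** $x\in\{\pm1\}^d$, with $x_i=y$ for $i\in U$ and all other coordinates independent and uniform;
- a **rationale** $A\subseteq U$, containing each informative feature independently with probability $p$.

At test time the model sees only the prompt, and its loss is $1-h(y\mid x)$.

**Theorem 5.1.** Let $n>g$ and $k\ge9g$, and put $M=(n/g)e^{k/g}$. For every $\varepsilon,\delta$, there are $d,u,p$ such that the following hold.

(a) An algorithm on $n$ records is $(k,0)$-NAF for groups of size $g$ and, for every $U$, attains risk $0$ with probability at least $0.9$.

(b) Any $(\varepsilon,\delta)$-DP algorithm that, for every $U$, attains risk at most $0.4$ with probability at least $1/2$ needs $\Omega(\min\{M,1/\delta\})$ records. If $\delta\le\varepsilon^2e^{-20k}$, it needs $\Omega(M\log(1/\delta)/\varepsilon)$ records.

The DP algorithm may output any predictor. In the last regime, the lower bound equals the bound of Theorem 4.2 at $\alpha=0.4$, up to an absolute constant. The proof is in Appendix A.7.

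**Remark 5.2 (The slack condition).** For $g\ge2$, the condition on $\eta$ in Theorem 4.2 cannot be relaxed to $1/\binom ng$. Take the algorithm of Theorem 5.1 for $g$ records and groups of size $g-1$, and run it on a uniform $g$-subset of $n$ records. This subset equals a given $J$ with probability $1/\binom ng$, so the result is $(k,1/\binom ng)$-NAF for groups of size $g$. At $\varepsilon=1$ and $\delta=e^{-20k}$, DP needs $\Omega(e^{k/(g-1)})$ records. For large $k$, this exceeds the bound of Theorem 4.2.

## 6 Discussion

**Near-duplicates.** Exact copies can be removed before training. Our definition covers the harder case in which a secret affects $g$ records in an unknown way. A defense that keeps a fixed budget $k$ while allowing $g\ge k$ has no exponential advantage over DP. For constant $\alpha$ and $\varepsilon$, once also $g\ge\log(1/\delta)$, its advantage is at most a constant factor.

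**Scope of the threat model.** Our results concern worst-case guarantees for a model that can be queried without limit. They do not cover services that restrict queries, or guarantees that hold only on favorable datasets. In particular, they do not contradict the data-dependent bounds or the experiments of Segal et al. (2026).

**Record length.** For records of $b$ bits and constant $\alpha,\varepsilon$, private selection among the possible outputs of $T$ already gives DP from $O(nb)$ records (Kasiviswanathan et al., 2011). The separation in Theorem 5.1 therefore needs very long records. Theorem 4.2 removes all dependence on $b$.

**Computation.** SMS ranges over all models and all deletion sets. NAF-based defenses may thus retain a computational advantage where they have little statistical advantage. We leave this question open.

## 7 Conclusion

For bounded losses and i.i.d. data, worst-case protection from extraction yields differentially private learning. The overhead is exponential in the leakage per affected record, and a rule in the style of CP-$\Delta$ shows that this dependence is necessary. Such protection can be far cheaper than DP when a secret is confined to a few records and substantial leakage is allowed. The exponential advantage disappears when the same budget must cover many records.

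## Impact Statement

This work is theoretical. It may help practitioners judge claims that a defense provides worst-case extraction protection at a lower data cost than DP. Its attacks are existence results and do not target deployed systems.

## A Proofs

For a nonnegative function $f$ on outcomes and a set $E$, write $f(E)=\sum_{h\in E}f(h)$.

### A.1 Proof of Proposition 3.3

Fix $J$ and $S_{-J}$, and write $T_c=T(\cdot\mid S_{-J},c)$.

(a) An optimal adversary is deterministic. Let $E_s$ be the set of models on which it guesses $s$. Its success probability is

$$2^{-L}\sum_sT_{c_s}(E_s)\le2^{-L}\sum_s\big(e^kq_J(E_s\mid S_{-J})+\eta\big)=e^k2^{-L}+\eta.$$

(b) For finite $C\subseteq\mathcal Z^J$, let $F(C)=\sum_h\max_{c\in C}T_c(h)$, with the empty maximum equal to $0$. If $1\le|C|\le2^L$, pad $C$ to a list by repetition. The maximum-likelihood adversary wins with probability $F(C)/2^L$, so $F(C)\le\eta2^L$.

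Start from $C=\emptyset$, and keep adding a candidate as long as one increases $F$ by more than $\eta$. This stops after fewer than $2^L$ additions. The function $f=\max_{c\in C}T_c$ then has total mass at most $\eta2^L=e^k$, and $\sum_h(T_c(h)-f(h))_+\le\eta$ for every $c\in\mathcal Z^J$. Choose a distribution $q_J$ with $e^kq_J\ge f$. Note that $k\ge0$, since blind guessing wins with probability $2^{-L}$.

(c) Now $F(C)\le e^k$ for every finite $C$. By monotone convergence, $\sup_cT_c$ has total mass at most $e^k$. Normalize it to obtain $q_J$. ∎

### A.2 Proof of Lemma 4.1

Put

$$\Delta(h,I)=\sum_{R\subseteq I}\big(T(h\mid I)-e^kq(h\mid R)\big)_+.$$

By (2), $\sum_h\Delta(h,I)\le\binom ng\eta$. Moreover,

$$T(h\mid I)\le e^kq(h\mid R)+\Delta(h,I)\qquad\text{for every }R\subseteq I.\tag{4}$$

For any family of $r$-sets $V(h)\subseteq[m]$, define

$$\Gamma(h,I)=e^k\sum_{R\subseteq I}q(h\mid R)\,\mathbf 1\{I\setminus R\subseteq V(h)\}.$$

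Draw a uniform pair $R\subseteq I$. Given $R$, the set $I\setminus R$ is a uniform $g$-subset of $m-n+g\ge m/2$ indices. It lies in any fixed $r$-set with probability at most $(2r/m)^g$. Since $q(\cdot\mid R)$ sums to one,

$$\sum_h\mathbb E_I\,\Gamma(h,I)\le\binom nge^k(2r/m)^g.\tag{5}$$

Now let $V(h)$ attain the minimum defining $\sigma_r(h)$. Fix $h$ and distinguish two cases for $I$.

*Case 1: $|I\cap V(h)|\ge g$.* Some $R\subseteq I$ satisfies $I\setminus R\subseteq V(h)$. By (4),

$$T(h\mid I)\le\Gamma(h,I)+\Delta(h,I).\tag{6}$$

*Case 2: $|I\cap V(h)|<g$.* Choose $R$ uniformly among the $(n-g)$-subsets of $I\setminus V(h)$, and apply (4). Conditional on this case, the law of $R$ is invariant under permutations of $[m]\setminus V(h)$. It is therefore uniform on the $(n-g)$-subsets of that set, and the conditional mean of $q(h\mid R)$ is $\sigma_r(h)$.

Averaging over $I$ gives

$$\bar T(h)\le e^k\sigma_r(h)+\mathbb E_I\,\Gamma(h,I)+\mathbb E_I\,\Delta(h,I).$$

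The last two terms are nonnegative. Summing them over $h$ proves the lemma. ∎

### A.3 Proof of Theorem 4.2: Privacy

This proof uses only three facts:

- $m\ge\max\{2r,4n/\lambda\}$;
- $\tau\le\lambda$;
- the distributions in (3) are indexed by subsets of a fixed size at most $n$, and each depends only on the records in its subset.

Mark quantities on a neighboring input with a prime. Suppose first that the inputs differ at pool index $i$. Fix $h$ and $1\le t\le r$, and let $V'$ attain $\sigma'_{t-1}(h)$. Add one index to $V'$ to obtain a $t$-set $V$ containing $i$.

The conditional average in (3) for $V$ is the same on both inputs. A subset that avoids $V'$ also avoids the added index with conditional probability at least

$$1-\frac n{m-t+1}\ge1-\frac\lambda2\ge e^{-\lambda}.$$

Hence $\sigma_t(h)\le e^\lambda\sigma'_{t-1}(h)$. Treating $t=0$ separately, we obtain

$$a(h)\le e^{2\lambda}a'(h)+e^{-\lambda r}\sigma_0(h).$$

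The validation factors are unchanged and at most one. Thus, for every set $E$ of outcomes,

$$W(E)\le e^{2\lambda}W'(E)+e^{-\lambda r}.\tag{7}$$

If the inputs differ in a validation record, each weight changes by a factor of at most $e^\tau$, so (7) holds again. It also holds with the inputs exchanged.

Let $\Sigma$ and $\Sigma'$ be the total weights. They are finite, and both are at least $(5/\delta)e^{-\lambda r}$. Since $\delta/5\le\lambda$, (7) gives $\Sigma'\le(e^{2\lambda}+\delta/5)\Sigma\le e^{3\lambda}\Sigma$. Therefore

$$\frac{W(E)}\Sigma\le e^{5\lambda}\frac{W'(E)}{\Sigma'}+\frac\delta5.$$

Finally, $5\lambda=\varepsilon$, and replacing $\bot$ by a fixed model is post-processing. ∎

### A.4 Proof of Theorem 4.2: Utility

The bound on $N=m+v$ follows from the parameter choices. We may assume $\rho\le1$. Let

$$G=\{h:\mathrm{err}_P(h)\le\rho\},\qquad B=\{h:\mathrm{err}_P(h)>\rho+\alpha\}.$$

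*Good models survive.* The quantity $\bar T(G)$ is a U-statistic of order $n$, with kernel in $[0,1]$ and mean at least $1/2$. Such a statistic falls more than $t$ below its mean with probability at most $\exp(-2\lfloor m/n\rfloor t^2)$ (Hoeffding, 1963). Since $m\ge200n$, we have $\bar T(G)\ge3/8$ except with probability $e^{-200/32}<0.002$. Fix a pool for which this holds.

Our choice of $m$ gives

$$\binom nge^k\Big(\frac{2r}m\Big)^g\le\Big(\frac{2e\,nr\,e^{k/g}}{gm}\Big)^g\le\Big(\frac{2e}{44}\Big)^g\le\frac18.$$

Lemma 4.1 yields $e^k\sigma_r(G)\ge3/8-1/8-1/8=1/8$. Since $\sigma_r\le a\le\sigma_0$,

$$a(G)\ge e^{-k}/8,\qquad a(\mathcal H)\le1.$$

*Good models keep their weight.* Average $\ell(h,\cdot)$ over $h\in G$ with weights proportional to $a(h)$. This function takes values in $[0,1]$, has mean at most $\rho$, and is independent of the validation records. By Hoeffding's inequality, its validation average is at most $\rho+\alpha/4$, except with probability $e^{-v\alpha^2/8}\le e^{-9}$. On this event, Jensen's inequality gives

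$$W(G)\ge w_*:=\tfrac18e^{-k}\exp\big(-\tau v(\rho+\alpha/4)\big).$$

*Bad outcomes have little weight.* By Hoeffding's lemma and $\tau\le\alpha$,

$$\mathbb E\,W(B)\le\exp\big(-\tau v(\rho+\alpha)+v\tau^2/8\big)\le\exp\big(-\tau v(\rho+7\alpha/8)\big).$$

Since $\tau v\alpha\ge8\kappa$, we get $\mathbb E\,W(B)/w_*\le8e^{k-5\kappa}\le8e^{-45}$. Since $\tau v\le9\kappa/\alpha$, we also get

$$W(\bot)/w_*\le8\exp\big(k+2\tau v-20\kappa/\alpha\big)\le8e^{k-2\kappa}\le8e^{-18}.$$

The probability of drawing an outcome in $B\cup\{\bot\}$ is thus at most $0.002+e^{-9}+8e^{-45}+8e^{-18}<0.01$. ∎

### A.5 Proof of Theorem 4.4

Run Algorithm 1 with no validation records, and with $T(h\mid I)$ in place of $q(h\mid R)$ in (3). Take

$$r=\lceil\log(10/(\gamma\delta))/\lambda\rceil,\qquad m=\lceil4ne^kr/\gamma\rceil.$$

Appendix A.3 gives privacy. Now $\sigma_0=\bar T$ and $W(\bot)\le\gamma/2$.

Let $V(h)$ attain $\sigma_r(h)$. Inequalities (5) and (6) hold for any family of $r$-sets. With $g=1$, they give

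$$\sum_h\mathbb E_I\big[T(h\mid I)\,\mathbf 1\{I\cap V(h)\ne\emptyset\}\big]\le n\eta+\frac{2ne^kr}m\le n\eta+\frac\gamma2.$$

Also $\sigma_r(h)\ge\mathbb E_I[T(h\mid I)\mathbf 1\{I\cap V(h)=\emptyset\}]$. Hence $a(\mathcal H)\ge1-n\eta-\gamma/2$, while $a\le\bar T$.

Both $\bar T$ and the output law dominate $a/(1+\gamma/2)$, which has mass at least $1-n\eta-\gamma$. Their total variation distance is therefore at most $n\eta+\gamma$, for every pool. Averaging $\bar T$ over an i.i.d. pool gives the law of $T$ on $n$ i.i.d. records. ∎

### A.6 Proof of Corollary 4.5

We use the following result of Alon et al. (2019). There is a constant $c>0$ such that a class of infinite Littlestone dimension has no $(0.1,\,c/(N^2\log N))$-DP learner, proper or improper, with error and failure probability at most $1/16$, for any sample size $N$.

Suppose that $T$ is $(L,1,1/(8n))$-resistant. Apply Corollary 4.3 with loss $1-h(y\mid x)$, $\alpha=1/100$ and $\varepsilon=0.1$. For fixed $n$ and $L$, it uses $N=O(\log(1/\delta))$ records, so $\delta\le c/(N^2\log N)$ for small enough $\delta$. Predicting the more likely label at most doubles the error, to $1/25$. This contradicts the cited result. ∎

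For thresholds, related bounds on the information revealed by a learner are due to Bassily et al. (2018) and Livni and Moran (2020).

### A.7 Proof of Theorem 5.1

Set

$$\theta=4000e^{-k/g},\qquad p=\frac{\theta(g+1)}n,\qquad K=\lfloor e^k\rfloor-1,\qquad u=\Big\lfloor\frac K{20np}\Big\rfloor.$$

The assumptions give $p\le\theta\le1/2$ and $1/p\ge M/8000$. They also give $K\ge e^k/2$ and $K\ge20np$, so

$$\frac{e^k}{80\,\theta(g+1)}\le u\le\frac{e^{2k}}{10}.$$

We choose $d$ at the end.

**Part (a).** Suppose that the rationales mention at most $K$ features in total, and some feature appears in at least $g+1$ of them. Then output the model that predicts $x_i$, for the smallest such feature $i$. Otherwise output the uniform model.

Fix $S_{-J}$. If it mentions more than $K$ features, the output is always uniform. If not, any selected feature is mentioned in $S_{-J}$, so there are at most $K+1\le e^k$ possible outputs. The uniform distribution on them witnesses $(k,0)$-NAF.

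On i.i.d. data, the expected number of mentioned features is at most $unp\le K/20$. It exceeds $K$ with probability at most $1/20$. Each informative feature independently appears at least $g+1$ times with probability at least

$$\binom n{g+1}p^{g+1}(1-p)^n\ge\theta^{g+1}e^{-2np}\ge(\theta/e)^{g+1}.$$

The expected number of these features is at least

$$\frac{e^k\theta^g}{80(g+1)e^{g+1}}\ge\Big(\frac{4000}{160e^2}\Big)^g\ge3.$$

None exists with probability at most $e^{-3}<1/20$. Outside these two events the risk is zero.

**Part (b).** Consider a DP algorithm on $N$ records, and draw $U$ uniformly.

*An accurate model points to an informative feature.* Let $f(x)=h(1\mid x)-h(-1\mid x)$, with Fourier coefficients $\hat f(Q)$ under the uniform measure. Let $\Phi(h)$ be the union of the sets $Q$ with $|Q|\le u$ and $|\hat f(Q)|\ge2^{-u}/10$. By Parseval's identity, $|\Phi(h)|\le100u4^u$. The risk equals

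$$\frac12-\frac12\sum_{Q\subseteq U,\ |Q|\text{ odd}}\hat f(Q).$$

If $\Phi(h)\cap U=\emptyset$, it is at least $0.45$. It suffices to show that $\Pr[\Phi(h)\cap U\ne\emptyset]<1/2$.

*Unmentioned features cannot be found.* Let $O$ be the union of the rationales. Let $C$ be the set of features outside $O$ that agree with the answer in all $N$ records. Every $u$-set between $O$ and $O\cup C$ gives the data the same likelihood. Thus, given the data, $U\setminus O$ is a uniform subset of $C$ of size $u-|O|$, independent of $h$. It follows that

$$\zeta:=\mathbb E\,|\Phi(h)\cap(U\setminus O)|\le\mathbb E\min\big\{u,\ 100u^24^u/|C|\big\}.$$

The size of $C$ stochastically dominates $\mathrm{Bin}(d-u,2^{-N})$. Hence $\zeta\to0$ as $d\to\infty$, uniformly over all algorithms with bounded $N$.

*First bound.* Let $i^*$ be the smallest element of $\Phi(h)\cap U$, if there is one. Condition on $U$, and replace the rationale $A_j$ by an independent copy. In the new run, $i^*$ is independent of the original $A_j$, so it belongs to $A_j$ with probability at most $p$. By DP, it belongs to $A_j$ in the original run with probability at most $ep+\delta$. Summing over $j$,

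$$\Pr[\Phi(h)\cap U\ne\emptyset]\le N(ep+\delta)+\zeta.$$

For $N\le\frac1{10}\min\{1/p,1/\delta\}$, this is below $0.38+\zeta$.

*Second bound.* Assume $\delta\le\varepsilon^2e^{-20k}$. Put $w=\log(1/\delta)/(5\varepsilon)\ge4k$, and suppose that $N\le w/(6p)$.

For $i\in U$, let $X_i\sim\mathrm{Bin}(N,p)$ count the rationales containing $i$. The Chernoff bound gives

$$\Pr[X_i\ge w]\le(e/6)^w\le e^{-2k}\le\frac1{10u}.$$

Erasing $i$ from every rationale changes $X_i$ records, and produces a dataset distributed as the original conditioned on $X_i=0$. Conditional on $U$, group privacy (1) gives

$$\Pr[i\in\Phi(h)]\le\frac1{10u}+\delta^{-1/5}\Big(\Pr[i\in\Phi(h)\mid X_i=0]+\frac\delta\varepsilon\Big).$$

We have $\Pr[X_i=0]\ge2^{-N}$ and $u\delta^{4/5}/\varepsilon\le ue^{-10k}\le1/10$. Summing over $i\in U$ and averaging over $U$ yields

$$\Pr[\Phi(h)\cap U\ne\emptyset]\le0.2+\delta^{-1/5}2^N\zeta.$$

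Choose $d$ large enough that both bounds are below $1/2$ throughout their ranges of $N$. An accurate DP algorithm then needs $N>\frac1{10}\min\{1/p,1/\delta\}$. In the second regime, it needs $N>\log(1/\delta)/(30\varepsilon p)$. Since $1/p\ge M/8000$, the theorem follows. ∎
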